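\documentclass[12pt]{article}
\usepackage{amssymb,mathtools,amsthm,geometry,parskip,hyperref}

\let\leq\leqslant
\let\geq\geqslant
\let\epsilon\varepsilon
\let\phi\varphi
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{The price of a random hidden layer\\ in uniform approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How wide must a Random Vector Functional Link (RVFL) network be to do as well as a fully trained depth-2 ReLU network with $N$ nodes? We answer this question for Lipschitz targets on a ball in $\R^m$ and the $L_\infty$ norm. Once $N$ exceeds a polynomial threshold, our upper and lower bounds match up to absolute constants in the exponent, jointly in the dimension, the accuracy and $N$. At fixed accuracy and for $N\leq e^m$, the answer is $\exp(\Theta(\sqrt{m\ln N}))$. Thus every Lipschitz function within reach of a trained network of polynomial width, however large its weights, is within reach of a Gaussian RVFL of subexponential width. No other choice of features, random or not, improves the order of the exponent. We also determine the width needed for the normalized $\ell_1$ norm, which is a sum of $2m$ ReLUs. At fixed accuracy it is $\exp(\Theta(\sqrt m))$. The proofs combine Fourier analysis with the geometry of numbers.
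\end{abstract}

\section{Introduction}

An RVFL network \cite{ip} draws its hidden layer at random and fits only the outer layer. We work in the model of Salanevich and Schavemaker \cite{ss}. For inputs in the centered ball $RB\subset\R^m$ of radius $R$, the available functions form the random linear space
\begin{equation}\label{eq:rvfl}
\cV_n=\Bigl\{\zeta+\sum_{j=1}^n a_j\rho(\langle w_j,\cdot\rangle+b_j):\ \zeta,a_1,\dots,a_n\in\R\Bigr\}.
\end{equation}
Here $\rho$ is the ReLU, and $w_j\sim N(0,\sigma^2I_m)$ and $b_j\sim\mathrm{Unif}[-\sigma R\sqrt m,\sigma R\sqrt m]$ are all independent. We write $\cT_N$ for the set of \emph{trained} networks. These have the same form, with $N$ nodes, but all their parameters are arbitrary real numbers.

Fitting a member of $\cV_n$ is a linear problem, and fitting a member of $\cT_N$ is a nonconvex one. The case for RVFL networks therefore depends on how much width this convenience costs.

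The main theorem of \cite{ss} states that roughly $(\ell R/\epsilon)^{2m}$ random nodes approximate an $\ell$-Lipschitz function uniformly to within $\epsilon$. No linear method avoids an exponential dependence on $m$ over the whole Lipschitz class. The targets that matter for the comparison, however, are those that a trained network of moderate width can handle. So let $n^*$ be the least $n$ such that each $\ell$-Lipschitz $f:RB\to\R$ satisfies
\begin{equation}\label{eq:compete}
\dist_{RB}(f,\cV_n)\leq\dist_{RB}(f,\cT_N)+\epsilon
\end{equation}
with probability at least $1/2$, distances being measured in the $L_\infty$ norm. With the dependence on the accuracy suppressed, our result reads as follows.

\begin{main}
Fix a sufficiently large value of $\lambda=\ell R/\epsilon$. For large $m$ and all $m^3\leq N\leq e^m$,
\[
\ln n^*\asymp_\lambda\sqrt{m\ln N}.
\]
The lower bound remains true if $\cV_n$ is replaced by any random $n$-dimensional space of continuous functions.
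\end{main}

In words, the logarithm of the random width is the geometric mean of the dimension and the logarithm of the trained width. Against networks of polynomial width, the price of randomness is $\exp(\Theta(\sqrt{m\ln m}))$. The Gaussian weights of \cite{ss} achieve this without being tuned to $N$, $\ell$ or $\epsilon$. The full statement in \S\ref{sec:main} also gives the sharp dependence on $\lambda$.

We know of no earlier result that gives either a subexponential upper bound or a superpolynomial lower bound on $n^*$ for fixed $\lambda$ and general polynomial $N$. The guarantees for Lipschitz targets in \cite{bach,jtx,needell,ss} need a width that is at least exponential in $m$. Goel et al.\ \cite{gkkt} learn depth-2 ReLU networks with norm-bounded weights by a kernel method, at cost $2^{O(\sqrt N/\epsilon)}\operatorname{poly}(m)$. That bound is exponential in $m$ as soon as $N\geq m^2$. Ours has $m\ln N$ in place of $N$, and assumes only that the target is Lipschitz.

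Lower bounds for fixed features go back to Barron \cite{barron}. Yehudai and Shamir \cite{ys} showed that a single ReLU can be exponentially hard for random features, and Kamath et al.\ \cite{kms} removed the restriction on the outer weights from that result. In these examples $\lambda$ grows polynomially with $m$. As Safran et al.\ \cite{ses} stressed for depth separations, such examples do not tell the effect of the dimension from that of the accuracy. Indeed, Hsu et al.\ \cite{hsu} proved that at fixed accuracy polynomially many random ReLUs approximate \emph{every} Lipschitz function in $L_2$ of the cube. The superpolynomial price found here is thus invisible in that norm.

Several of our tools have precedents. The route from smoothing to an infinite-width network to sampling is that of \cite{ss}. The dimension-free cost of ridge polynomials, which underlies Lemma \ref{lem:infinite}, was exploited for other kernels in \cite{gkkt,sss}. That the kinks of a ReLU network reveal its weights is a familiar idea (compare \cite{shmalo}), and Lemma \ref{lem:weights} uses it for networks that are merely bounded. Lemma \ref{lem:hard} draws on the smoothing of lattices \cite{mr} and on the Fourier approximation of periodic functions in \cite{ar}. Lemma \ref{lem:lift} is a spherical analogue of Sherstov's pattern matrix method \cite{sherstov}, and it ends with a dimension count like those in \cite{barron,hsu,kms}.

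The longer computations are collected in the appendix.

\subsection*{Conventions}

\begin{itemize}
\item $C$ and $c$ are positive absolute constants that may change from line to line.
\item $B^d$ is the closed Euclidean unit ball of $\R^d$, and $B=B^m$. The volume of $B^d$ is $v_d\leq(2\pi e/d)^{d/2}$.
\item $K_t=K+tB$, $\lVert f\rVert_K=\sup_K|f|$ and $\dist_K(f,V)=\inf_{g\in V}\lVert f-g\rVert_K$.
\item A statement in square brackets stands for its indicator.
\item $\hat\phi(\xi)=\int\phi(x)e^{-i\langle\xi,x\rangle}\,dx$. The \emph{spectrum} of $\phi$ is the support of $\hat\phi$.
\item $\psi$ is a fixed even Schwartz probability density on $\R$ with $\hat\psi\geq0$ and spectrum in $[-1,1]$. (Let $\hat\psi$ be the normalized self-convolution of an even nonnegative bump.) Its variance is $\kappa^2$.
\item On $\R^d$ we put $\psi_A(y)=\prod_iA\psi(Ay_i)$. This density has spectrum in $[-A,A]^d$ and second moment $\kappa^2d/A^2$.
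\end{itemize}

\section{Bird's-eye overview}

The upper bound follows a chain $f\approx h\approx h_1\approx g\approx\text{RVFL}$, where $h$ is the trained network. We first trade $h$ for a sum $h_1$ of ridge functions of total size $N^C$. Since $f$ is Lipschitz, we can afford to blur $h_1$ by a Gaussian of standard deviation about $\epsilon/\sqrt m$ in each coordinate. This damps the frequency $\omega$ by $\exp(-c\epsilon^2\omega^2/m)$, which overcomes the size $N^C$ once $\omega\geq C\sqrt{m\ln N}/\epsilon$. Dropping the higher frequencies gives $g$. Finally, a plane wave of frequency $k\geq\ln m$ costs an RVFL only $(1+k/m)^{Cm}\leq e^{Ck}$ nodes.

The lower bound shows that these frequencies are really needed. A network with $N$ nodes can imitate the distance to a suitable lattice in dimension $s\approx\ln N$, and this function has frequency about $s$. We average copies of it over about $m/s$ orthogonal blocks of coordinates. Averaging divides the Lipschitz constant by $\sqrt{m/s}$, so we may raise the frequency to $s\sqrt{m/s}=\sqrt{sm}$. Poisson summation then gives two distributions that this network tells apart and lower frequencies do not. We turn this into a lower bound on polynomial degree, and then into a lower bound on the number of features.

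\section{Main result and proof}\label{sec:main}

The proof passes through two classes of functions on $B$.

\begin{defn}
$\cR(W)$ consists of the finite sums $\sum_j\phi_j(\langle u_j,\cdot\rangle)$, where the $u_j$ are unit vectors and the $\phi_j:[-1,1]\to\R$ are Borel functions with $\sum_j\sup|\phi_j|\leq W$.
\end{defn}

\begin{defn}
$\cF(\Omega,M)$ consists of the functions $\int\cos(\langle\xi,\cdot\rangle+\theta)\,d\alpha(\xi,\theta)$, where $\alpha$ is a measure of mass at most $M$ on $\Omega B\times[0,2\pi]$.
\end{defn}

\begin{main}
There are absolute constants $C,c>0$ with the following property. Let $m\geq C$, $\lambda=\ell R/\epsilon\geq C$ and $N\geq(m\lambda)^2$, and put
\[
\cE=m\ln\biggl(1+\lambda\sqrt{\frac{\min\{\ln N,m\}}{m}}\biggr).
\]
\begin{enumerate}
\item[(i)] If $0<\eta\leq1/2$ and $n\geq e^{C\cE}\ln(1/\eta)$, then with probability at least $1-\eta$ the inequality \eqref{eq:compete} holds for all $\ell$-Lipschitz $f:RB\to\R$ at once.
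\item[(ii)] There is an $f\in\cT_N$, $\ell$-Lipschitz on $RB$, such that every finite-dimensional space $V$ of continuous functions on $RB$ satisfies
\[
\P\{\dist_{RB}(f\circ U,V)\leq\epsilon\}\leq e^{-c\cE}\dim V,
\]
where $U$ is a uniformly random orthogonal matrix.
\end{enumerate}
Consequently $\ln n^*\asymp\cE$, with absolute constants.
\end{main}

If $V$ is random, Fubini's theorem and (ii) show that some fixed rotation of $f$ is hard for it. If the law of $V$ is rotation invariant, then $f$ itself is hard. In particular,
\[
\P\{\dist_{RB}(f,\cV_n)\leq\epsilon\}\leq(n+1)e^{-c\cE}.
\]
The same holds for random networks of any depth, with any continuous activation, whose first layer has iid centered Gaussian weights.

A superpolynomial price is already paid for a very simple target. The function in the next theorem is 1-Lipschitz and belongs to $\cT_{2m}$.

\begin{theorem}\label{thm:l1}
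Let $R=1$, $m\geq C$, $\lambda=1/\epsilon\geq C$ and $\cE_1=m\ln(1+\lambda/\sqrt m)$. For $f(x)=m^{-1/2}\sum_i|x_i|$, the probability that $\dist_B(f,\cV_n)\leq\epsilon$ is at most $(n+1)e^{-c\cE_1}$, and it is at least $1/2$ if $n\geq e^{C\cE_1}$.
\end{theorem}

By rescaling, we assume from now on that $R=\ell=\sigma=1$, so that $\lambda=1/\epsilon$. Throughout, $m$ and $\lambda$ exceed a large absolute constant and $N\geq(m\lambda)^2$.

\subsection{Proof of the Main Theorem, part (i)}

A trained network may have enormous weights that nearly cancel. The first lemma disposes of them. In the first two lemmas, $K$ is a nonempty compact convex set with $K_{3\epsilon}\subset B$.

\begin{lem}\label{lem:weights}
Let $h\in\cT_N$ satisfy $\lVert h\rVert_{K_{3\epsilon}}\leq3$, and let $Y$ be uniform on $\epsilon B$. There is an $h_1\in\cR(N^{32})$ with $|h_1(x)-\E h(x+Y)|\leq\epsilon$ for all $x\in K_\epsilon$.
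\end{lem}
\begin{proof}
We group the nodes whose hyperplanes are $\delta$-close and replace each group by two nodes with weights at most $N^C/\delta$. This changes $h$ only on slabs of width $2N\delta$, and there by at most $N^C$, a bound that does not grow as $\delta$ shrinks. Averaging over $Y$ makes the change negligible. The full argument is in the appendix.
\end{proof}

Next we remove the high frequencies.

\begin{lem}\label{lem:band}
Let $f:B\to\R$ be 1-Lipschitz with $f(0)=0$.
\begin{enumerate}
\item[(a)] If $h_1\in\cR(W)$ and $3\lambda\sqrt m\leq W\leq e^m$, then some $g\in\cF(8\lambda\sqrt{m\ln W},W^2)$ satisfies $\lVert f-g\rVert_K\leq\lVert f-h_1\rVert_{K_\epsilon}+3\epsilon$.
\item[(b)] Some $g\in\cF(\kappa m\lambda,(C\lambda)^m)$ satisfies $\lVert f-g\rVert_B\leq\epsilon$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Extend the profiles $\phi_j$ of $h_1$ by zero, so that $|h_1|\leq W$ on $\R^m$. Let $Z\sim N(0,I_m)$ and $\tau=\epsilon/(3\sqrt m)\geq1/W$. Gaussian concentration gives $\P\{\tau|Z|>\epsilon\}\leq e^{-2m}\leq W^{-2}$. Hence, for $x\in K$,
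\[
|f(x)-\E h_1(x+\tau Z)|\leq\lVert f-h_1\rVert_{K_\epsilon}+\epsilon+(W+1)W^{-2}\leq\lVert f-h_1\rVert_{K_\epsilon}+2\epsilon.
\]
Fourier inversion in one variable gives
\[
\E h_1(x+\tau Z)=\sum_j\frac1{2\pi}\int_\R|\hat\phi_j(\omega)|e^{-\tau^2\omega^2/2}\cos\bigl(\omega\langle u_j,x\rangle+\arg\hat\phi_j(\omega)\bigr)\,d\omega.
\]
Since $|\hat\phi_j|\leq2\sup|\phi_j|$, this mixture has mass at most $W/\tau\leq W^2$. Let $g$ be its part with $|\omega|\leq\sqrt{6\ln W}/\tau$, a threshold below $8\lambda\sqrt{m\ln W}$. The discarded part has mass at most $W^2\cdot W^{-3}\leq\epsilon$.

(b) Extend $f$ to a 1-Lipschitz function on $\R^m$ and clip it between $\pm\rho(2-|x|)$. The result is a 1-Lipschitz extension that is bounded by 1 and supported in $2B$. Its convolution $g$ with $\psi_A$, where $A=\kappa\lambda\sqrt m$, is within $\epsilon$ of it. The spectrum of $g$ lies in $[-A,A]^m\subset\kappa m\lambda B$, and $(2\pi)^{-m}\int|\hat g|\leq(A/\pi)^m2^mv_m\leq(C\lambda)^m$.
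\end{proof}

It remains to find out what a plane wave costs. For an integer $k\geq\ln m$, put $H=(1+k/m)^m$. We will use that
\begin{equation}\label{eq:H}
1+k\leq H\leq e^k,\qquad 2^{\min\{k,m\}}\leq H,\qquad m\leq H^2.
\end{equation}

\begin{lem}\label{lem:infinite}
Let $(u,t)$ be uniform on $S^{m-1}\times[-1,1]$. For $|\xi|\leq k/10$ and $\theta\in\R$, there are a constant $\zeta$ and a function $G$ with $\E G(u,t)^2\leq H^C$ such that
\[
\bigl|\cos(\langle\xi,x\rangle+\theta)-\zeta-\E\,G(u,t)\rho(\langle u,x\rangle-t)\bigr|\leq2/H\qquad(x\in B).
\]
\end{lem}
\begin{proof}
We replace the cosine by its Taylor polynomial and spread it over all directions $u$ with reproducing kernels on the sphere. For $k\leq m$ we then discard the nodes with $t^2>32k/m$. They carry the largest weights, but any given input rarely activates them. The estimates are in the appendix.
\end{proof}

\begin{lem}\label{lem:sample}
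Let $0<\eta\leq1/2$ and $n\geq H^C\ln(1/\eta)$. With probability at least $1-\eta$, we have $\dist_B(g,\cV_n)\leq5M/H$ for all $M>0$ and all $g\in\cF(k/10,M)$.
\end{lem}
\begin{proof}
We sample the expectation in Lemma \ref{lem:infinite} and take a union bound over a net of waves, as detailed in the appendix.
\end{proof}

We can now prove (i). Both $\cV_n$ and $\cT_N$ are closed under adding constants, so let $f(0)=0$. Put $W=N^{32}$.

Suppose first that $W\leq e^m$, and take $k=\lceil80\lambda\sqrt{m\ln W}\rceil$. Choose $h\in\cT_N$ with $\lVert f-h\rVert_B\leq\dist_B(f,\cT_N)+\epsilon$. As $|f|\leq1$, we have $\lVert h\rVert_B\leq3$. Apply Lemma \ref{lem:weights} with $K=(1-3\epsilon)B$ to get $h_1\in\cR(W)$ with $\lVert f-h_1\rVert_{K_\epsilon}\leq\lVert f-h\rVert_B+2\epsilon$. Lemma \ref{lem:band}(a) then gives $g\in\cF(k/10,W^2)$ with $\lVert f-g\rVert_K\leq\lVert f-h\rVert_B+5\epsilon$. The function $g((1-3\epsilon)\,\cdot)$ belongs to the same class and is within $\lVert f-h\rVert_B+8\epsilon$ of $f$ on $B$. Since $5W^2/H\leq\epsilon$ (see \S\ref{sec:book}), the event of Lemma \ref{lem:sample} implies
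\[
\dist_B(f,\cV_n)\leq\dist_B(f,\cT_N)+10\epsilon.
\]

If $W>e^m$, take $k=\lceil m\lambda^3\rceil$. Then $H\geq\lambda^{3m}$, so Lemma \ref{lem:band}(b) and the event of Lemma \ref{lem:sample} give $\dist_B(f,\cV_n)\leq2\epsilon$.

In both cases the event does not depend on $f$, and $\ln H\leq C\cE$ by \S\ref{sec:book}. Replacing $(\epsilon,N)$ by $(\epsilon/10,100N)$ changes $\cE$ by a bounded factor and proves (i).

\subsection{Proof of the Main Theorem, part (ii)}

Call two random vectors \emph{$\Omega$-twins} if their characteristic functions agree on $\{|\xi|<\Omega\}$. We begin with a network that separates a pair of twins.

\begin{lem}\label{lem:hard}
There is an absolute constant $C_0\geq2$ with the following property. For each integer $1\leq s\leq m/2$, there are $d\leq m/2$, a 1-Lipschitz $f:\R^d\to[-1,1]$ and $(\lambda\sqrt{sm}/480)$-twins $X^\pm$ in $\R^d$ such that
\[
\E f(X^+)-\E f(X^-)\geq6\epsilon,\qquad\E|X^\pm|^2\leq\epsilon/2,
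\]
and $f$ coincides on $B^d$ with a ReLU network of at most $C_0^s\lambda m^{3/2}$ nodes.
\end{lem}
\begin{proof}
The Minkowski--Hlawka theorem supplies a lattice $\Lambda\subset\R^s$ whose dual has no nonzero vector of length at most $s/6$, while some point $z$ is at distance at least 1 from $\Lambda$. We weight $\Lambda$ and $\Lambda+z$ by the same bandlimited density, take products and rescale. The construction is in the appendix.
\end{proof}

Twins cannot be separated by a bounded function of low frequency. The next lemma makes such a function out of any polynomial of low degree, using only its values on a ball.

\begin{lem}\label{lem:degree}
Let $f:\R^d\to\R$ be 1-Lipschitz, let $k>0$, and let $X^\pm$ be $2k$-twins with finite second moments. Every polynomial $p$ of degree less than $k$ satisfies
\[
2\lVert f-p\rVert_{B^d/2}\geq\E f(X^+)-\E f(X^-)-2\E|X^+|^2-2\E|X^-|^2.
\]
\end{lem}
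\begin{proof}
The map
\[
\Theta(x)=\frac{\sin2|x|}{2|x|}\,x
\]
sends $\R^d$ into $B^d/2$. Since $0\leq t-\sin t\leq t^2$ for $t\geq0$, we have $|\Theta(x)-x|\leq2|x|^2$.

The map $\Theta$ is entire. As $|\operatorname{Im}(\sum_iz_i^2)^{1/2}|\leq|\operatorname{Im}z|$, it obeys $|\Theta(z)|\leq|z|e^{2|\operatorname{Im}z|}$ on $\mathbb C^d$. By the Paley--Wiener--Schwartz theorem \cite[Thm 7.3.1]{hormander}, an entire function bounded by a polynomial times $e^{a|\operatorname{Im}z|}$ has spectrum in $aB^d$. So the bounded function $p\circ\Theta$ on $\R^d$ has spectrum in the ball of radius $2\deg p<2k$.

For small $A$, the product of $p\circ\Theta$ and $\psi_A/\psi_A(0)$ is integrable and still has spectrum in $\{|\xi|<2k\}$. By Fourier inversion, it has the same expectation at $X^+$ and $X^-$. Letting $A\downarrow0$ gives $\E p(\Theta(X^+))=\E p(\Theta(X^-))$. The claim now follows from
\[
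|f(x)-p(\Theta(x))|\leq2|x|^2+\lVert f-p\rVert_{B^d/2}.\qedhere
\]
\end{proof}

To pass from degree to dimension, we use the $m-d$ coordinates left over. For $y\in B^d/2$, let $\omega_y$ be the law of $(y,\sqrt{1-|y|^2}\,z)\in S^{m-1}$, where $z$ is uniform on $S^{m-d-1}$.

\begin{lem}\label{lem:lift}
Let $d\leq m/2$ and $k>0$. Let $f:B\to[-1,1]$ be continuous, and put $\bar f(y)=\int f\,d\omega_y$. Suppose that $\lVert\bar f-p\rVert_{B^d/2}\geq2\epsilon$ for all polynomials $p$ of degree less than $k$. Then every finite-dimensional space $V$ of continuous functions on $B$ satisfies
\[
\P\{\dist_B(f\circ U,V)\leq\epsilon\}\leq12\lambda^2(1+k/m)^{-m/32}\dim V.
\]
\end{lem}
\begin{proof}
Duality gives a signed mixture of the $\omega_y$ that correlates with $f$ and annihilates the spherical harmonics of degree less than $k$. Each $\omega_y$ is spread out, so the mixture is small on all higher harmonics. A random rotation of it is therefore nearly orthogonal to $V$. The appendix makes this precise.
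\end{proof}

To prove (ii), take
\[
s=\Bigl\lfloor\min\Bigl\{\frac m2,\frac{\ln N}{4\ln C_0}\Bigr\}\Bigr\rfloor.
\]
As $N$ is large, $s\geq1$ and $s\geq c\min\{\ln N,m\}$. The network of Lemma \ref{lem:hard} has at most $N^{1/4}\lambda m^{3/2}\leq N$ nodes. Regard it as a function of the first $d$ coordinates of $\R^m$, so that $\bar f=f$. By Lemma \ref{lem:degree}, the hypothesis of Lemma \ref{lem:lift} holds with $k=\lambda\sqrt{sm}/960$. For this $k$ we have $12\lambda^2(1+k/m)^{-m/32}\leq e^{-c\cE}$ by \S\ref{sec:book}. This completes the proof of the Main Theorem.

\subsection{Proof of Theorem \ref{thm:l1}}

On $[-1,1]$ we have $|t|=\frac12-\frac4{\pi^2}\sum_{j\geq1\text{ odd}}j^{-2}\cos(\pi jt)$. Keeping the terms with $j\leq T=\lceil2\lambda\sqrt m\rceil$ in each coordinate shows that $f$ is within $\epsilon/2$ of $\cF(\pi T,\sqrt m)$. Take $k=32T$. Then $5\sqrt m/H\leq\epsilon/2$ and $\ln H\leq C\cE_1$, so Lemma \ref{lem:sample} shows that $e^{C\cE_1}$ nodes suffice.

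For the converse, let $Y^\pm$ have the densities $\psi(t)(1\mp\cos2t)$. Their characteristic functions are $\hat\psi(\xi)\mp\frac12(\hat\psi(\xi-2)+\hat\psi(\xi+2))$, so they are 1-twins. The identity $|t|=\frac1\pi\int_\R(1-\cos\xi t)\xi^{-2}\,d\xi$ gives
\[
\Delta=\E|Y^+|-\E|Y^-|=\frac2\pi\int_1^3\hat\psi(\xi-2)\xi^{-2}\,d\xi>0.
\]
Let $d=\lfloor m/2\rfloor$ and $\tau=8\epsilon\sqrt m/(\Delta d)$, and let $X^\pm\in\R^d$ have independent coordinates distributed as $\tau Y^\pm$. These are $2k$-twins with $k=1/(2\tau)\geq c\lambda\sqrt m$, and $\E|X^\pm|^2\leq C\epsilon^2\leq\epsilon/2$. The means of $f_0(y)=m^{-1/2}\sum_{i\leq d}|y_i|$ at $X^+$ and $X^-$ differ by $8\epsilon$. By Lemma \ref{lem:degree}, $f_0$ is at distance at least $3\epsilon$ on $B^d/2$ from the polynomials of degree less than $k$.

Now $\bar f(y)=f_0(y)+\gamma\sqrt{1-|y|^2}$ for a constant $\gamma\in[0,1]$. On $B^d/2$, the terms of degree at least $k$ in the Taylor series of the square root contribute at most $2^{-k}\leq\epsilon$. So Lemma \ref{lem:lift} applies, and rotation invariance and \S\ref{sec:book} finish the proof.\qed

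\begin{rem}[Learning]
The predictor of Forster and Warmuth \cite{fw} is computed by linear algebra. Given $T$ iid samples with labels in $[-1,1]$, its expected squared loss is within $CD/T$ of the best in a prescribed $D$-dimensional function space. Apply it to $\cV_n$. By (i), $e^{C\cE}$ samples and arithmetic operations suffice to come within $C\epsilon$ of the loss of the best 1-Lipschitz, $[-1,1]$-valued member of $\cT_N$, under any input distribution on $B$.
\end{rem}

\begin{rem}[Scope]
Only Lemma \ref{lem:weights} uses the activation of the trained network. So (i) also holds with $\R+\cR(N)$ in place of $\cT_N$, which covers arbitrary activations when the nodes have polynomially bounded total size. We do not know whether it holds for arbitrary activations with unrestricted weights. For $2m\leq N<(m\lambda)^2$, Theorem \ref{thm:l1} and monotonicity in $N$ determine $\ln n^*$ only up to a factor $C\sqrt{\ln(m\lambda)}$.
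\end{rem}

\appendix

\section{Proofs of the lemmas}

Lemmas \ref{lem:band} and \ref{lem:degree} were proved in full above. The other five are proved here.

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Put $\delta=N^{-20}$ and $S=N^9$. Recall that $N\geq(m\lambda)^2$ is large. On $B$, the network $h$ is an affine function plus a sum of at most $N$ terms $a_j\rho(L_j)$, where $L_j$ is affine, $|\nabla L_j|=1$ and $|L_j(0)|\leq1$. Note that $\lVert A\rVert_B=|A(0)|+|\nabla A|$ for affine $A$.

\emph{Step 1: clusters.} Join $i$ and $j$ if $\min_\pm\lVert L_i\pm L_j\rVert_B\leq\delta$, and call the connected components clusters. Since $\rho(-L)=\rho(L)-L$, we may change the sign of any $L_j$ at the expense of the affine part. We do so along a spanning tree of each cluster $I$. Then $I$ has a member, denoted $L_I$, with $\lVert L_i-L_I\rVert_B\leq N\delta$ for all $i\in I$. Put
\[
h_I=\sum_{i\in I}a_i\rho(L_i),\qquad A_I=\sum_{i\in I}a_iL_i,\qquad X=\bigcup_I\{|L_I|\leq N\delta\}.
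\]
On $B\setminus X$ we have $h_I=A_I[L_I>0]$. If the hyperplane $\{L_I=0\}$ misses $K_{5\epsilon/2}$, then $L_I$ has constant sign and $|L_I|>\epsilon/2$ on $K_{2\epsilon}$, so $h_I$ is affine there. Call the other clusters active.

\emph{Step 2: a good line.} Fix an active cluster $I$, and let $u=\nabla L_I$. Write $A_I=\alpha_IL_I+\bar A_I$, where $\alpha_I=\partial_uA_I$, so that $\partial_u\bar A_I=0$. Our aim is to show that
\begin{equation}\label{eq:jump}
|\alpha_I|\leq S/\delta,\qquad\lVert\bar A_I\rVert_B\leq S.
\end{equation}
Let $D$ be an $(m-1)$-dimensional cube in $\{L_I=0\}$ with center $o\in K_{5\epsilon/2}$ and half-side $r=\epsilon/(4\sqrt m)$. The points $y+tu$ with $y\in D$ and $|t|\leq\epsilon/4$ lie in $K_{3\epsilon}$. If $y$ is uniform on $D$ and $Q\neq0$ is affine with $\partial_uQ=0$, then
\begin{equation}\label{eq:anti}
\P\{|Q(y)|\leq\theta\lVert Q\rVert_B\}\leq8m\theta/r\leq N\theta\qquad(\theta>0).
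\end{equation}
Indeed, in the coordinates of the cube, $M=\lVert Q\rVert_D=|Q(o)|+r\sum_l|\partial_lQ|$, and $\lVert Q\rVert_B\leq2M/r$. If $r\sum_l|\partial_lQ|\leq M/4$, then $|Q|\geq M/2$ on $D$. The event is then empty unless $\theta\geq r/4$, in which case the bound is trivial. Otherwise $r|\partial_lQ|\geq M/(4m)$ for some $l$. Given the other coordinates, $Q(y)$ is then uniform on an interval of length at least $M/(2m)$, and \eqref{eq:anti} follows.

For $i\in I$ we have $\partial_uL_i\geq1-N\delta\geq1/2$. So $t\mapsto L_i(y+tu)$ is increasing and vanishes at a point $t_i$ with $|t_i|\leq2N\delta$. For $j\notin I$,
\[
L_j(y+t_iu)=Q_{ij}(y),\qquad\text{where }Q_{ij}=L_j-\beta L_i\text{ and }\beta=\partial_uL_j/\partial_uL_i.
\]
The gradients of $L_i$ and $L_j$ are unit vectors, so $\bigl|1-|\beta|\bigr|\leq\lVert Q_{ij}\rVert_B$. As $\lVert L_i\rVert_B\leq2$, this gives
\[
\delta<\min_\pm\lVert L_j\pm L_i\rVert_B\leq3\lVert Q_{ij}\rVert_B.
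\]
Put $\gamma=\delta/N^4$. By \eqref{eq:anti}, with probability at least $1-4/N>0$ we have $|Q_{ij}(y)|>\gamma$ for all $i\in I$ and $j\notin I$, and also $|\bar A_I(y)|\geq N^{-2}\lVert\bar A_I\rVert_B$. Fix such a $y$.

\emph{Step 3: reading off the jump.} Let $[a,b]$ be a connected component of $\bigcup_{i\in I}[t_i-\gamma,t_i+\gamma]$. It lies in $[-3N\delta,3N\delta]$, and no $L_j(y+tu)$ with $j\notin I$ vanishes on it. Hence $t\mapsto h(y+tu)$ agrees with an affine function on $[a,a+\gamma]$ and with another on $[b-\gamma,b]$. The second minus the first is the sum of $a_iL_i(y+tu)$ over the $i\in I$ with $t_i\in[a,b]$.

Each of the two is bounded by 3 on an interval of length $\gamma$. So in absolute value its slope is at most $6N^4/\delta$, and its value at $t=0$ is at most $19N^5$. Summing over the at most $N$ components gives $|\alpha_I|\leq12N^5/\delta$ and $|\bar A_I(y)|=|A_I(y)|\leq38N^6$. By the choice of $y$, this proves \eqref{eq:jump}.

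\emph{Step 4: the new network.} For each active cluster put
\[
h_I^\sharp=\alpha_I\rho(L_I)+\frac S\delta\Bigl(\rho\Bigl(L_I+\frac\delta S\bar A_I\Bigr)-\rho(L_I)\Bigr).
\]
By \eqref{eq:jump}, this function equals $h_I$ on $B\setminus X$, is bounded by $3S/\delta$ on $B$, and is $(4S/\delta)$-Lipschitz. By Step 1 there is an affine $A_0$ such that $h^\sharp=A_0+\sum_{I\text{ active}}h_I^\sharp$ equals $h$ on $K_{2\epsilon}\setminus X$.

Since $v_{m-1}/v_m\leq m/2$, the set $X$ fills a fraction at most $mN^2\delta/t<N^3\delta/t$ of any ball of radius $t$. So no ball of radius $N^3\delta$ lies in $X$. Take a ball $B'\subset K_{2\epsilon}$ of radius $\epsilon$. Every point of $B'$ is within $2N^3\delta$ of $B'\setminus X$, where $|A_0|\leq4NS/\delta$. As $|\nabla A_0|\leq\lambda\lVert A_0\rVert_{B'}$ and $2N^3\delta\lambda\leq1/2$, it follows that $\lVert A_0\rVert_{B'}\leq8NS/\delta$. Hence $h^\sharp$ has Lipschitz constant at most $(8\lambda+4)NS/\delta\leq N^{11}/\delta$.

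Likewise, every point of $K_{2\epsilon}$ is within $2N^3\delta$ of $K_{2\epsilon}\setminus X$, where $|h^\sharp|\leq3$. Thus $|h-h^\sharp|\leq6+2N^{14}\leq N^{15}$ on $K_{2\epsilon}$. For $x\in K_\epsilon$ we conclude that
\[
\E|h-h^\sharp|(x+Y)\leq N^{15}\,\P\{x+Y\in X\}\leq N^{18}\delta\lambda\leq\epsilon.
\]
Put $h_1(x)=\E h^\sharp(x+Y)$. The suprema over $2B$ of $A_0$ and of the ReLU terms of $h^\sharp$ add up to at most $N^{32}$. An average of translates of a ridge function is a ridge function, so $h_1\in\cR(N^{32})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:infinite}]
Write $\xi=\omega v$ with $|v|=1$ and $0\leq\omega\leq k/10$. Let $p(s)=\sum_{j\leq k}p_js^j$ be the Taylor polynomial of $\cos(\omega s+\theta)$, so that $|p_j|\leq\omega^j/j!$. On $[-1,1]$ its error is at most $(e/10)^{k+1}\leq1/H$, and $|p''|\leq\omega^2(1+\omega^{k-1}/(k-1)!)\leq k^2$. Every polynomial $q$ satisfies
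\begin{equation}\label{eq:taylor}
q(s)=q(0)+q'(0)s+\int_0^1\bigl(q''(t)\rho(s-t)+q''(-t)\rho(-s-t)\bigr)\,dt\qquad(|s|\leq1).
\end{equation}
In any finite-dimensional rotation invariant space of polynomials on $S^{m-1}$, evaluation at $v$ is represented by an element $Q$ for which $\lVert Q\rVert_2^2=\E Q(u)^2$ equals the dimension of the space. We use such kernels to find $\Gamma$ with
\begin{equation}\label{eq:gamma}
p(\langle v,x\rangle)=p_0+p_1\langle v,x\rangle+\int_0^1\E_u\,\Gamma(u,t)\rho(\langle u,x\rangle-t)\,dt\qquad(x\in B).
\end{equation}

\emph{The case $k>m$.} Let $Q$ be the kernel for all polynomials of degree at most $k$. Put $q=p$ and $s=\langle u,x\rangle$ in \eqref{eq:taylor}, multiply by $Q(u)$ and average. This gives \eqref{eq:gamma} with $\Gamma(u,t)=Q(u)p''(t)+Q(-u)p''(-t)$. Since $\lVert Q\rVert_2^2\leq\binom{m+k}m\leq e^mH$, the bounds \eqref{eq:H} give $\lVert\Gamma(\cdot,t)\rVert_2\leq H^C$. Set $T=1$.

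\emph{The case $k\leq m$.} Let $Q_j$ be the kernel for the homogeneous polynomials of degree $j\leq k$. Then $Q_j(-u)=(-1)^jQ_j(u)$ and $\lVert Q_j\rVert_2^2=\binom{m+j-1}j\leq(2m)^j/j!$. Treating each monomial of $p$ with its own kernel gives \eqref{eq:gamma} with
\[
\Gamma(u,t)=2\sum_{j=2}^kj(j-1)p_jt^{j-2}Q_j(u).
\]
From $(mt^2/4)^i/i!\leq e^{mt^2/4}$ and $m\leq e^k$ we obtain
\[
\lVert\Gamma(\cdot,t)\rVert_2\leq4m\omega^2\sum_{i\geq0}\frac{(\sqrt2\,\omega)^i}{i!}\cdot\frac{(t\sqrt m)^i}{\sqrt{i!}}\leq4m\omega^2e^{3\omega+mt^2/8}\leq e^{3k+mt^2/8}.
\]
The cap estimate $\P\{\langle u,x\rangle>t\}\leq e^{-mt^2/2}$, valid for $x\in B$ and $t\geq0$ \cite[Lemma 2.2]{ball}, shows that $\lVert\rho(\langle\cdot,x\rangle-t)\rVert_2\leq e^{-mt^2/4}$. Set $T=\min\{1,\sqrt{32k/m}\}$. By Cauchy--Schwarz, the range $T<t\leq1$ contributes at most $e^{-k}\leq1/H$ to \eqref{eq:gamma}. For $t\leq T$ we have $\lVert\Gamma(\cdot,t)\rVert_2\leq e^{7k}\leq H^{11}$.

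Finally, the symmetry $(u,t)\mapsto(-u,-t)$ gives
\[
\E\,2m\langle u,v\rangle\rho(\langle u,x\rangle-t)=\E\,m\langle u,v\rangle(\langle u,x\rangle-t)=\langle v,x\rangle.
\]
In both cases we may therefore take $\zeta=p_0$ and $G=2mp_1\langle u,v\rangle+2\Gamma(u,t)[0\leq t\leq T]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Up to a positive factor, the $j$th node of \eqref{eq:rvfl} is $\rho(\langle u_j,\cdot\rangle-t_j)$, with $u_j=w_j/|w_j|$ and $t_j=-b_j/|w_j|$. The direction $u_j$ is uniform and independent of $t_j$. On $[-1,1]$ the density $q$ of $t_j$ satisfies
\[
q\geq\E\Bigl(\frac{|w_j|}{2\sqrt m}\bigl[|w_j|\leq\sqrt m\bigr]\Bigr)\geq c,
\]
because the expectation tends to $1/4$ as $m\to\infty$.

Fix a wave and its function $G$ from Lemma \ref{lem:infinite}. Put $G_j=G(u_j,t_j)/(2q(t_j))$ if $|t_j|\leq1$, and $G_j=0$ otherwise. Then $\E G_j^2\leq H^C$, and the mean of $Z_j(x)=G_j\rho(\langle u_j,x\rangle-t_j)$ is the expectation in that lemma. Let $\epsilon_j$ be independent random signs. Symmetrization and contraction \cite[Lemma 6.3, Thm 4.12]{lt} each cost a factor 2, so
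\[
\E\Bigl\lVert\frac1{n_0}\sum_{j\leq n_0}(Z_j-\E Z_j)\Bigr\rVert_B\leq\frac4{n_0}\,\E\sup_{x\in B}\Bigl|\sum_{j\leq n_0}\epsilon_j|G_j|(\langle u_j,x\rangle-t_j)\Bigr|\leq8\sqrt{\frac{\E G_1^2}{n_0}}.
\]
By Markov's inequality there is an $n_0\leq H^C$, the same for all waves, such that the wave is within $3/H$ of $\cV_{n_0}$ with probability at least $1/2$. Disjoint groups of $n_0$ nodes are independent. So the wave is farther than $3/H$ from $\cV_n$ with probability at most $2^{-\lfloor n/n_0\rfloor}$.

Choose $(1/H)$-nets of $(k/10)B$ and of $[0,2\pi]$ whose product has at most $7H(kH)^m\leq\exp(H^C)$ points. If $n\geq H^C\ln(1/\eta)$ with $C$ large enough, a union bound shows that, with probability at least $1-\eta$, every wave with $|\xi|\leq k/10$ is within $5/H$ of $\cV_n$. Since $\dist_B(\cdot,\cV_n)$ is a continuous seminorm, the bound passes to mixtures.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
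\emph{The lattice.} The Minkowski--Hlawka theorem \cite[Ch.~VI]{cassels} says that, for any centered ball in $\R^s$ of volume less than $D$, some lattice of covolume $D$ meets the ball only at the origin. (For $s=1$ this is obvious.) Since $2(e/6)^s<1$, we have $v_s(s/6)^s<(2\pi)^s/(2v_s)$. So there is a lattice $\Lambda^*$ of covolume $(2\pi)^s/(2v_s)$ whose nonzero vectors are longer than $s/6$. The lattice
\[
\Lambda=\{y:\langle y,\nu\rangle\in2\pi\mathbb Z\text{ for all }\nu\in\Lambda^*\}
\]
has covolume $2v_s$. Unit balls around its points therefore do not cover $\R^s$, and we fix a point $z$ at distance at least 1 from $\Lambda$.

\emph{One block.} Let $F_0$ be the distance to $\Lambda$, capped at 1, and let $F_1=F_0*\psi_{10\kappa\sqrt s}$. Then $F_1$ is 1-Lipschitz, $\Lambda$-periodic, $[0,1]$-valued and within $1/10$ of $F_0$. Its Fourier series is finite:
\[
F_1(y)=\sum_{\nu\in\Lambda^*,\ |\nu|\leq10\kappa s}c_\nu\cos(\langle\nu,y\rangle+\theta_\nu),\qquad0\leq c_\nu\leq1.
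\]
Comparing volumes shows that there are at most $(1+120\kappa)^s$ terms.

Replace the cosine by its $2\pi$-periodic piecewise linear interpolant with $q$ equally spaced knots per period. This changes its values and slopes by at most $2\pi/q$. For a suitable $q\leq C^s$, the resulting $\Lambda$-periodic function $F$ is 2-Lipschitz and within $1/10$ of $F_1$. Hence $|F|\leq2$, $F\leq1/5$ on $\Lambda$, and $F\geq4/5$ on $\Lambda+z$.

Let $A=\sqrt s/12$, so that $\psi_A$ has spectrum in $(s/12)B^s$. For any $z'\in\R^s$ and $|\xi|<s/12$, Poisson summation gives
\[
2v_s\sum_{y\in\Lambda+z'}\psi_A(y)e^{i\langle\xi,y\rangle}=\sum_{\nu\in\Lambda^*}\hat\psi_A(\nu-\xi)e^{i\langle\nu,z'\rangle}=\hat\psi_A(\xi).
\]
Thus the weights $2v_s\psi_A(y)$ define random points $Y^-\in\Lambda$ and $Y^+\in\Lambda+z$, and these are $(s/12)$-twins. Differentiating twice at $\xi=0$ gives $\E|Y^\pm|^2=144\kappa^2$.

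\emph{Many blocks.} Let $J=\lfloor m/(2s)\rfloor$, $d=sJ\in[m/4,m/2]$ and $\beta=\lambda\sqrt J/20$. On $(\R^s)^J$ put
\[
f(y_1,\dots,y_J)=\frac{10\epsilon}J\sum_{i=1}^JF(\beta y_i),\qquad X^\pm=\frac1\beta(Y_1^\pm,\dots,Y_J^\pm),
\]
where the $Y_i^\pm$ are independent copies of $Y^\pm$. By Cauchy--Schwarz, the Lipschitz constant of $f$ is at most $20\epsilon\beta/\sqrt J=1$. Also $|f|\leq20\epsilon\leq1$, $f(X^+)\geq8\epsilon$, $f(X^-)\leq2\epsilon$ and $\E|X^\pm|^2=(240\kappa\epsilon)^2\leq\epsilon/2$. The vectors $X^\pm$ are $(\beta s/12)$-twins, and $\beta s/12=\lambda\sqrt{sd}/240\geq\lambda\sqrt{sm}/480$.

Finally, $f$ is a sum of at most $JC^s$ piecewise linear ridge functions. On $B^d$ each has at most $1+10\kappa s\beta q/\pi$ kinks. Up to a constant, each needs one ReLU per kink and one more for its linear part. The total is at most $J\beta C_0^s\leq C_0^s\lambda m^{3/2}$.
\end{proof}

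\begin{proof}[Proof of Lemma \ref{lem:lift}]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu_0$ on $B^d/2$ of total variation 1 that annihilates the polynomials of degree less than $k$ and has $\int\bar f\,d\mu_0\geq2\epsilon$. Put $\mu=\int\omega_y\,d\mu_0(y)$. Then $\mu$ has total variation at most 1, and $\int f\,d\mu\geq2\epsilon$.

Let $P_j$ be the Gegenbauer polynomial of degree $j$ for $S^{m-1}$, normalized by $P_j(1)=1$, and put
\[
I_j(\mu)=\iint P_j(\langle x,x'\rangle)\,d\mu(x)\,d\mu(x').
\]
We claim that
\begin{equation}\label{eq:energy}
I_j(\mu)\leq3(1+k/m)^{-m/32}\qquad\text{for all }j\geq0.
\end{equation}
If $p$ is a polynomial on $\R^m$, then $\int p\,d\omega_y$ is a polynomial in $y$ of no larger degree, because the terms of odd degree in $z$ average to zero. So $I_j(\mu)=0$ for $j<k$.

Let $j\geq k$. The kernel $P_j(\langle x,x'\rangle)$ is positive semidefinite, so Cauchy--Schwarz gives $I_j(\mu)\leq\sup_yI_j(\omega_y)$. We have $I_j(\omega_y)=\E P_j(t)$ with $t=|y|^2+(1-|y|^2)Z$, where $Z$ is a coordinate of a uniform point of $S^{m-d-1}$. Here $1-t\geq\frac34(1-Z)$ and $1+t\geq1+Z$.

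Laplace's formula \cite[(18.10.4)]{dlmf} reads $P_j(t)=\E(t+i\sqrt{1-t^2}\,Z')^j$, where $Z'$ is a coordinate of a uniform point of $S^{m-2}$. The base of this power has squared modulus $1-(1-t^2)(1-Z'^2)$. Therefore
\[
I_j(\omega_y)\leq\E\exp\bigl(-\tfrac38k(1-Z^2)(1-Z'^2)\bigr).
\]
Each of $1-Z^2$ and $1-Z'^2$ has a density proportional to $x^{b-1}(1-x)^{-1/2}$ on $(0,1)$, for some $b\geq m/8$. The substitution $x\mapsto ax$ shows that such a variable is at most $a\in(0,1)$ with probability at most $a^b$. Hence
\[
I_j(\omega_y)\leq e^{-3ka^2/8}+2a^{m/8}.
\]
Take $a=(1+k/m)^{-1/4}$. The inequality $x/\sqrt{1+x}\geq\ln(1+x)$ for $x\geq0$ gives $ka^2\geq m\ln(1+k/m)$, and \eqref{eq:energy} follows.

Give $S^{m-1}$ its uniform probability measure. If a continuous function $\phi$ has spherical harmonic components $\phi^{(j)}$, then Schur orthogonality gives
\[
\E\,\phi(U^{-1}x)\phi(U^{-1}x')=\sum_j\lVert\phi^{(j)}\rVert_2^2\,P_j(\langle x,x'\rangle).
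\]
Let $\phi_1,\phi_2,\dots$ be an orthonormal basis of the restriction of $V$ to the sphere. By \eqref{eq:energy}, the random variable
\[
\Sigma=\sum_i\Bigl(\int\phi_i\circ U^{-1}\,d\mu\Bigr)^2
\]
has mean at most $3(1+k/m)^{-m/32}\dim V$.

Suppose that $g\in V$ and $\lVert f\circ U-g\rVert_B\leq\epsilon$. Then $\int g\circ U^{-1}\,d\mu\geq\epsilon$ and $\lVert g\rVert_2\leq2$, so $\Sigma\geq\epsilon^2/4$ by Cauchy--Schwarz. Markov's inequality completes the proof.
\end{proof}

\subsection{Simplifying the exponents}\label{sec:book}

By concavity, for $x\geq0$,
\begin{equation}\label{eq:concave}
\ln(1+ax)\leq a\ln(1+x)\quad(a\geq1),\qquad\ln(1+ax)\geq a\ln(1+x)\quad(0\leq a\leq1).
\end{equation}
So multiplying $k$ by a constant changes $m\ln(1+k/m)$ by at most a constant factor.

In the first case of part (i), $\ln W=32\ln N\leq m$ and $k\leq C\lambda\sqrt{m\ln N}$, whence $\ln H\leq C\cE$. Also $k\geq80\ln W$, so \eqref{eq:concave} with $a=(\ln W)/m$ gives $H\geq81^{\ln W}\geq W^4$. Thus $5W^2/H\leq\epsilon$.

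In the second case, $\ln N>m/32$. Then $\cE\geq\frac m6\ln(1+\lambda)$, while $\ln H\leq4m\ln(1+\lambda)$.

For the lower bounds, \eqref{eq:concave} shows that $m\ln(1+k/m)$ is at least $c\cE$ in part (ii) and at least $c\cE_1$ in Theorem \ref{thm:l1}. It also gives $\cE\geq\cE_1\geq\sqrt m\ln(1+\lambda)$. For large $m$, the factor $12\lambda^2$ in Lemma \ref{lem:lift} is therefore absorbed by halving $c$.

\end{document}
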